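\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Cert}{\operatorname{Cert}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\QEDA}{\hfill\hbox{\vrule width1.0ex height1.0ex}\medskip}

\begin{document}
\title{Accuracy Certificates for Every Deterministic First-Order Method via Conjugate Averaging}
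\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An accuracy certificate is an average of cutting planes whose minimum is close to the objective value of the returned point. Rates for such certificates are usually proved one algorithm at a time. We ask whether a first-order method can solve a problem without certifying it. For smooth composite problems in any norm, we show that any margin in the smoothness constant rules this out. If a deterministic method guarantees a primal gap $\varepsilon$ on all $L$-smooth functions, then on every $(1-t)L$-smooth function the cuts it has already computed form a certificate with gap at most $\varepsilon/t$. The factor $1/t$ is optimal. Consequently, the minimax errors for solving and for certifying agree within a factor of four on every convex body. We then show that the hypotheses are needed. Without a margin, a method with predetermined coefficients can have the optimal $O(N^{-2})$ primal rate while its best certificate has gap $\Omega(N^{-1})$. Randomization can also cost a square root. For functions that are smooth relative to softmax, the two problems themselves separate: two queries solve a class on which certification takes $\Omega(\varepsilon^{-1/2})$ queries.
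\end{abstract}

\section{Introduction}
A convergence theorem says how many iterations suffice in the worst case, provided that the constants in its hypotheses are correct. An accuracy certificate says when to stop on the instance at hand, and it stays valid when those constants are wrong. We compare the two for the composite problem
\begin{equation}\label{eq:prob}
\phi_*=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $f$ is convex and $L$-smooth on $\R^n$ in an arbitrary norm, and $h$ is closed, proper, and convex with a bounded domain of diameter $D$. Following~\cite{NOR,BL}, a certificate consists of $h$ plus a convex combination of linearizations of $f$. Its minimum is a lower bound on $\phi_*$ by convexity alone.

Burns and Liang~\cite{BL} study five primal-dual averaging algorithms and tabulate two complexities for each, one for solving and one for certifying. These agree in four cases. For the fifth, the two-average method AggGCG of~\cite{ZZ}, they leave the second entry blank and describe a geometric obstacle to proving it. The blank suggests a question that concerns no algorithm in particular: \emph{can a first-order method solve~\eqref{eq:prob} without certifying its answer?}

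For nonsmooth problems, the standard resisting-oracle argument~\cite{NY} says no. The maximum of the observed cuts is itself an admissible objective, so a correct method cannot stop until that maximum proves it correct. For smooth problems this argument fails, since the maximum of the cuts is not smooth.

We know of three kinds of algorithm-independent results for the smooth case. D\"unner, Forte, Tak\'a\v{c}, and Jaggi~\cite{DFTJ} use the single cut at the output. This loses a square root, so a rate of $N^{-2}$ becomes $N^{-1}$. Carmon, Jambulapati, O'Carroll, and Sidford~\cite{CJOS} extract dual solutions by calling a primal solver on logarithmically many regularized problems. The closest work is that of Grimmer and Wang~\cite{GW}, who show that primal guarantees imply primal-dual guarantees at the same rate for unconstrained Euclidean problems; see also~\cite{FN,Hallak}. Their smooth certificates rest on Euclidean interpolation~\cite{THG} and use cuts raised by $\|\nabla f(x_i)\|^2/(2L)$. Raised cuts need not lie below $f$, and the bound that they give is valid only if $L$ is correct. The example in Proposition~\ref{prop:sharp} with $t=0$ shows that ordinary cuts can be weaker than raised ones by a square root.

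\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Objective} & \textbf{Best certificate gap} & \textbf{Ref}\\
\midrule
Deterministic & $(1-t)L$-smooth & at most $\varepsilon/t$, sharp constant & Thm.~\ref{thm:main}, Prop.~\ref{prop:sharp}\\
Deterministic & $L$-smooth & can be $\Theta(D\sqrt{L\varepsilon})$ & Thm.~\ref{thm:nomargin}\\
Randomized & $(L/2)$-smooth & can be $\Omega(D\sqrt{L\varepsilon})$ & Prop.~\ref{prop:random}\\
Deterministic & relatively smooth & no bound vanishing with $\varepsilon$ & Thm.~\ref{thm:relative}\\
\bottomrule
\end{tabular}
\caption{What a primal guarantee $\varepsilon$, proved for smoothness constant $L$, implies about the best certificate that can be formed from the method's own cuts.}
\label{tab:intro}
\end{table}

\medskip\noindent\textbf{Our contributions} Table~\ref{tab:intro} summarizes our answer. The main result turns the primal guarantee of any deterministic method into a certificate guarantee at the same rate, with the optimal constant. It holds in every norm and for every $h$, and it uses only the ordinary cuts from a single run. The proof averages the conjugate of $f$ with the conjugate of its cutting-plane model. For methods with predetermined coefficients, we show that the certificate weights can be predetermined too, and we fill the blank entry for AggGCG. We then determine the exact order of the loss as the margin $t$ vanishes. Finally, we show that the equivalence fails under randomization and under relative smoothness.

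\medskip\noindent\textbf{Outline} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:margin} states the main result, and Section~\ref{sec:weights} treats predetermined weights. Section~\ref{sec:nomargin} removes the margin and allows randomization. Section~\ref{sec:relative} gives the separation under relative smoothness, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $\Delta^N$ for the unit simplex, $\delta_Q$ for the indicator function of a set $Q$, and $f^*$ for the conjugate of $f$. For differentiable $f$, let $\ell_f(\cdot;x)=f(x)+\inner{\nabla f(x)}{\cdot-x}$ be the \emph{cut} at $x$, and let $\D_f(z\|x)=f(z)-\ell_f(z;x)$. The class $\F_L$ consists of the differentiable convex functions on $\R^n$ with $\D_f(z\|x)\le L\|z-x\|^2/2$ for all $x,z$. A closed proper convex function lies in $\F_L$ if and only if its conjugate is $(1/L)$-strongly convex in the dual norm $\|\cdot\|_*$~\cite[Theorems 5.8 and 5.26]{Beck}.

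\begin{definition}[Valid Method]
A \emph{deterministic method} may use $h$ and the norm freely, but learns about $f$ only through the answers $(f(x_i),\nabla f(x_i))$ to queries $x_1,x_2,\dots$. Each query, the stopping time $N$, and a reported bound $\varepsilon$ are arbitrary functions of the answers received so far. The output is the last query, $y=x_N\in\dom h$. The method is \emph{valid on $\F_L$} if, for every $f\in\F_L$, it stops and satisfies $\phi(y)-\phi_*\le\varepsilon$.
\end{definition}
The bound $\varepsilon$ is usually a constant supplied by a convergence theorem. Querying the output costs at most one additional call, which is needed in any case to evaluate $\phi(y)$.

\begin{definition}[Certificate Gap]
For a run with queries $x_1,\dots,x_N$ and for $\lambda\in\Delta^N$, let
\[
\Gamma_\lambda=h+\sum_{i=1}^N\lambda_i\ell_f(\cdot;x_i),\qquad \Gap(\lambda)=\phi(y)-\min_x\Gamma_\lambda(x),\qquad \Gap=\min_{\lambda\in\Delta^N}\Gap(\lambda).
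\]
\end{definition}
These $\Gamma_\lambda$ are the aggregated cutting plane (ACP) models of~\cite[Definition 2.2]{BL}, written with explicit weights. Their regularized setting is obtained by replacing $h$ with $h^\alpha=h+\alpha w$, where $w\ge0$ is $1$-strongly convex and $M=\max_{\dom h}w$ is finite. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\Gap=\phi(y)-\min_x\{m(x)+h(x)\}\ \ge\ \phi(y)-\phi_*,\qquad m:=\max_i\ell_f(\cdot;x_i).
\end{equation}
The known bound in the other direction uses only the cut at $y$. If $f\in\F_L$ and $\phi(y)-\phi_*\le\varepsilon$, then~\cite[Lemma 1]{DFTJ} gives $\varepsilon\ge s\Gap-s^2LD^2/2$ for all $s\in[0,1]$. Therefore
\begin{equation}\label{eq:sqrt}
\Gap\le\max\{2\varepsilon,\ D\sqrt{2L\varepsilon}\}.
\end{equation}

\section{Methods with a Margin}\label{sec:margin}
We say that a run has \emph{margin} $t$ if the method is valid on $\F_L$ while the objective lies in $\F_{(1-t)L}$. The margin leaves room to push $f$ part of the way down to its cutting-plane model while staying in $\F_L$. The following lemma does this with the epi-average, a classical operation of convex analysis (see~\cite{BGLW}).

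\begin{lemma}[Conjugate Averaging]\label{lem:average}
Let $t\in(0,1)$, $f\in\F_{(1-t)L}$, and $\emptyset\ne X\subseteq\R^n$. Define
\[
m=\sup_{x\in X}\ell_f(\cdot;x),\qquad \tilde f=\bigl((1-t)f^*+t\,m^*\bigr)^*.
\]
Then the following hold:
\begin{itemize}
\item[a)] $\tilde f\in\F_L$;
\item[b)] $\tilde f(x)=f(x)$ and $\nabla\tilde f(x)=\nabla f(x)$ for all $x\in X$;
\item[c)] $\tilde f((1-t)a+tb)\le(1-t)f(a)+t\,m(b)$ for all $a,b\in\R^n$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Let a deterministic method be valid on $\F_L$, and let $t\in(0,1)$. On every $f\in\F_{(1-t)L}$, its run satisfies
\begin{equation}\label{eq:main}
(1-t)\,[\phi(y)-\phi_*]+t\Gap\le\varepsilon.
\end{equation}
In particular, $\Gap\le\varepsilon/t$.
\end{theorem}
\noindent\textbf{Proof Sketch}. Take $X$ to be the set of queries. The method cannot distinguish $f$ from $\tilde f$, so its guarantee applies to $\tilde f+h$ at the same output. By part (c), the optimal value of that problem has dropped at least a fraction $t$ of the way from $\phi_*$ to the minimum of the model. See Appendix~\ref{app:margin}.

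\begin{proposition}\label{prop:sharp}
Let $h=\delta_{[-1,1]}$, $t\in[0,1)$, $\mu=(1-t)L$, and $b\in(0,1]$. There is a deterministic method, valid on $\F_L$ with $\varepsilon=\mu b(t+b)/2$, whose run on $f(x)=\mu x^2/2$ has $\Gap=\mu b(1+b)/2$. Thus $\Gap/\varepsilon\to1/t$ as $b\to0$ when $t>0$.
\end{proposition}

Let $\Err_N(L)$ be the infimum of $\sup_{f\in\F_L}[\phi(y)-\phi_*]$ over deterministic methods with at most $N$ queries. Let $\Cert_N(L)$ be the same infimum for $\sup_{f\in\F_L}\Gap$.
\begin{corollary}\label{cor:minimax}
For every norm, every $h$, and every $N$, we have $\Err_N(L)\le\Cert_N(L)\le2\Err_N(2L)$. If $h$ is the indicator of a compact convex set, then
\[
\Err_N(L)\le\Cert_N(L)\le4\Err_N(L).
\]
\end{corollary}

Theorem~\ref{thm:main} can be used in two ways. A method that takes $L$ as an input becomes certifying when it is given $2L$ instead. For example, the proximal gradient method with silver stepsizes has primal gap $O(LD^2N^{-\log_2(1+\sqrt2)})$~\cite{BA}. With its steps halved, it has certificates of the same order, whereas~\eqref{eq:sqrt} gives half the exponent. A method that is not told $L$ needs no change at all. If its $N$-query guarantee on $\F_L$ is $\varepsilon_N(L)$ for every $L$, then $\Gap\le2\varepsilon_N(2L)$ on $\F_L$.

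Finding the weights takes no further access to $f$. The function $\Gap(\cdot)$ is convex on $\Delta^N$, and one minimization of $h$ plus a linear function returns its value and a subgradient. The center-of-gravity method~\cite{NY} therefore finds weights within $\varepsilon$ of optimal in $O(N\log(2+V/\varepsilon))$ such minimizations, where $V$ is the oscillation of $\Gap(\cdot)$.

The proof has a simple reading in the zero-sum game between $x$ and a maximizing player with payoff $\inner{s}{x}-f^*(s)$. Passing to $\tilde f$ confines the maximizer to mixtures of her past responses and charges her $t(m^*-f^*)$ for mixing. This weaker opponent would have played exactly the same moves. The output $y$ must therefore be nearly optimal against her too, which forces some mixture of her past responses to be nearly optimal.

\begin{remark}\label{rem:ext}
The argument has two immediate extensions. First, $\F_L$ may be replaced by the differentiable convex $f$ for which $Lf^*-\nu^*$ is convex on $\dom f^*$, where $\nu^*$ is a fixed strictly convex function. Indeed, adding $t\,m^*$ preserves such a condition. Second, the objective may be $\Phi(f_1(x),\dots,f_p(x),x)$, where $\Phi$ is jointly convex and nondecreasing in its first $p$ arguments, and each $f_j$ has its own oracle and is queried at $y$. Applying Lemma~\ref{lem:average} to each $f_j$ gives~\eqref{eq:main} for the model $\Phi(m_1(x),\dots,m_p(x),x)$. This covers deterministic incremental methods and smooth functional constraints.
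\end{remark}

\section{Predetermined Weights}\label{sec:weights}
The certificates in~\cite{BL} use weights fixed before the run, so they cost only a running average. We show that such weights exist in general.

A \emph{setup} is the information given to a method: the norm, $h$, and any auxiliary data such as a starting point $y_0$ or a regularizer $w$. The \emph{product} of two setups has the norm $(\|x\|^2+\|x'\|^2)^{1/2}$, adds the corresponding functions, and concatenates the starting points. A method with $N$ queries is \emph{separable} if, on the objective $f(x)+f'(x')$ in a product setup, its queries are the pairs of its queries on the two factors and its reported bounds add.

The queries have this property whenever they are formed, with predetermined coefficients, from $y_0$, gradients, and minimizers of $h^\alpha$ plus a linear function. In Euclidean setups, proximal steps are allowed too. The usual bounds are additive, for instance fixed multiples of $M$, of $\sup_{\dom h}\|\cdot-y_0\|^2$, or of the gap of the initial cut.

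\begin{theorem}\label{thm:weights}
Let $\mathcal S$ be a family of setups closed under products, and let a separable method be valid on $\F_L$ in every setup of $\mathcal S$. For each $t\in(0,1)$, there is a single $\lambda\in\Delta^N$ such that $\Gap(\lambda)\le\varepsilon/t$ in every setup of $\mathcal S$ and for every $f\in\F_{(1-t)L}$.
\end{theorem}
\noindent\textbf{Proof Sketch}. Taking products of instances averages their gaps. Theorem~\ref{thm:main} thus gives good weights against every mixture of instances, and the minimax theorem gives weights that are good against all of them. See Appendix~\ref{app:weights}.

\medskip
These weights are not explicit in general, but for AggGCG they can be identified. With $\eta=\alpha/(L+\alpha)$ and $s_0=\nabla f(y_0)$, that method iterates
\[
y_{k+1}=(1-\eta)y_k+\eta\nabla(h^\alpha)^*(-s_k),\qquad s_{k+1}=(1-\eta)s_k+\eta\nabla f(y_k).
\]
Theorem~\ref{thm:main} applies as soon as $L$ is overestimated. A direct argument shows that this method needs no margin.

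\begin{proposition}\label{prop:agg}
Let $f\in\F_L$, $\Gamma_0=h^\alpha+\ell_f(\cdot;y_0)$, and $\Gamma_{k+1}=(1-\eta)\Gamma_k+\eta(h^\alpha+\ell_f(\cdot;y_k))$. Then $C_k:=(f+h^\alpha)(y_k)-\min\Gamma_k$ satisfies
\[
C_k\le(1+k\eta)(1-\eta)^kC_0.
\]
With $\alpha=\varepsilon/(2M)$, AggGCG therefore reaches $C_k\le\varepsilon/2$ in $\tilde O(1+ML/\varepsilon)$ iterations.
\end{proposition}

\section{Vanishing Margins and Randomization}\label{sec:nomargin}
The method in Proposition~\ref{prop:sharp} recognizes one particular objective and stops early. One might hope that a method with predetermined coefficients cannot do this. Algorithm~\ref{alg:tilt} shows that it can. Here the norm is Euclidean, $h=\delta_Q$ for a compact convex set $Q$, and $P_Q$ is the projection onto $Q$.

\begin{algorithm}[H]\caption{Tilted Acceleration}\label{alg:tilt}
\begin{algorithmic}
\REQUIRE $p_0\in Q$, $L>0$, integers $N\ge8$ and $1\le K\le N$; set $\sigma=K/N^2$.
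\STATE \textbf{1.} For $0\le k\le2K-2$, compute $p_{k+1}=P_Q(p_k-2\nabla f(p_k)/L)$. Set
\[
\bar g=\frac1K\sum_{j=0}^{K-1}\nabla f(p_{2j}),\qquad F=f-\sigma\inner{\bar g}{\cdot}.
\]
\STATE \textbf{2.} Set $z_0=p_0$. For $0\le k<N$, compute $z_{k+1}=P_Q(z_k-\nabla F(z_k)/L)$.
\STATE \textbf{3.} Set $y_0=v_0=z_N$. For $0\le k<N$ and $\theta_k=2/(k+2)$, compute
\[
\tilde x_k=(1-\theta_k)y_k+\theta_kv_k,\quad v_{k+1}=P_Q\Bigl(v_k-\frac{\nabla F(\tilde x_k)}{\theta_kL}\Bigr),\quad y_{k+1}=(1-\theta_k)y_k+\theta_kv_{k+1}.
\]
\STATE \textbf{4.} Query and return $y=y_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nomargin}
Algorithm~\ref{alg:tilt} makes at most $4N$ queries, and the following hold:
\begin{itemize}
\item[a)] for every $Q$ and every $f\in\F_L$, we have $\phi(y)-\phi_*\le30LD^2/N^2$;
\item[b)] for $t\in[0,1/8]$, $K=\min\{N,\lfloor1/(8t)\rfloor\}$, $Q=[-1,1]$, $p_0=1$, and $f(x)=(1-t)Lx^2/2$,
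\[
\Gap\ge\frac{L}{600}\min\Bigl\{\frac1N,\ \frac1{tN^2}\Bigr\}.
\]
\end{itemize}
\end{theorem}
\noindent\textbf{Proof Sketch}. Step 1 acts as a power iteration that detects curvature close to $L$. The resulting tilt barely changes the differences between objective values at near-minimizers, so the primal rate survives. On the quadratic, however, the tilt keeps all later queries a distance of order $\sigma$ to one side of the minimizer. See Appendix~\ref{app:nomargin}.

\medskip
Together with Theorem~\ref{thm:main} and~\eqref{eq:sqrt}, this determines the worst certificate gap of a method with the optimal primal rate. For every margin $t\in[0,1/8]$, it is
\[
\Theta\bigl(LD^2\min\{N^{-1},\ t^{-1}N^{-2}\}\bigr),
\]
and the order is attained with predetermined coefficients.

Determinism is also needed. A randomized method refutes each fixed competitor with good probability, but it need not refute all competitors at once.

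\begin{proposition}\label{prop:random}
Let $t\in(0,1)$ and $\mu=(1-t)L$.
\begin{itemize}
\item[a)] Suppose that a randomized method attains a fixed accuracy $\varepsilon$ with probability at least $1-\rho$ on every objective in $\F_L$. For every $f\in\F_\mu$ and every fixed $z\in\dom h$, its model satisfies $m(z)+h(z)\ge\phi_*-\varepsilon/t$ with probability at least $1-\rho$.
\item[b)] Let $0<\varepsilon\le\mu$ and $n\ge2\mu/\varepsilon$. On the Euclidean unit ball, there is a randomized method with expected primal gap at most $\varepsilon$ on $\F_L$ that always has $\Gap\ge\sqrt{\mu\varepsilon/2}$ on $f=\mu\|\cdot\|^2/2$.
\end{itemize}
\end{proposition}

\section{Relative Smoothness}\label{sec:relative}
Burns and Liang propose relative smoothness~\cite{BBT,LFN} as a direction for future work. Remark~\ref{rem:ext} covers relative conditions imposed on $f^*$. When the condition is imposed on $f$, solving and certifying have different oracle complexities. The kernel that shows this is the softmax function from their matrix game. Let
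\[
\omega(x)=\tau\log\sum_{i=1}^ne^{x_i/\tau},\qquad Q=[0,1]^n,\qquad h=\delta_Q,
\]
and let $\mathcal R_L$ be the class of differentiable convex $f$ such that $L\omega-f$ is convex. The kernel is normalized in the sense that $\D_\omega(x\|0)\le1$ on $Q$ for all $n$ and $\tau$. It is known to the method.

\begin{theorem}\label{thm:relative}
Let $N\ge1$, $n=2N$, $0<\tau\le1/8$, and $\beta=\tau\log n+ne^{-1/\tau}$. Then the following hold:
\begin{itemize}
\item[a)] for every $f\in\mathcal R_L$, the answers at two fixed points of $Q$ determine a point with primal gap at most $6L\beta$;
\item[b)] every deterministic method with at most $N$ queries has $\Gap\ge L/(44N^2)$ on some $f\in\mathcal R_L$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof Sketch}. Every member of $\mathcal R_L$ is close to an affine function plus a multiple of $\max_ix_i$, and two queries identify these parameters. A certificate, on the other hand, needs gradients that cover nearly all coordinates. Shifts of size $\tau$, which hardly affect the values, allow an adversary to reveal only one new coordinate per query. See Appendix~\ref{app:relative}.

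\medskip
Since $\beta\to0$ as $\tau\to0$ while (b) does not depend on $\tau$, for every small $\varepsilon$ we obtain a class that is solved with two queries and takes $\Omega(\sqrt{L/\varepsilon})$ queries to certify. Both bounds are linear in $L$, so no margin can repair the separation.

\section{Conclusion}\label{sec:conclusion}
For deterministic black-box methods on smooth composite problems, a primal guarantee already contains a certificate guarantee, at the price of a constant margin in $L$. This explains why the two complexities in~\cite{BL} coincide. The margin, determinism, and the form of the smoothness assumption are all needed.

Several questions remain. We do not know the best constant in Corollary~\ref{cor:minimax}, or an efficient way to compute the weights of Theorem~\ref{thm:weights} in general norms. Proposition~\ref{prop:random} concerns individual methods, and it leaves open whether randomized solving and certifying have the same complexity in every geometry. Finally, another kernel might widen the separation in Theorem~\ref{thm:relative} to $\Omega(L/\varepsilon)$.

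\appendix
\section{Analysis of Methods with a Margin}\label{app:margin}
\noindent\textbf{Proof of Lemma~\ref{lem:average}}: The function $m$ lies between an affine function and $f$, so it is finite and convex. Let $G=(1-t)f^*+t\,m^*$. Since $m\le f$, we have
\begin{equation}\label{eq:sandwich}
f^*\le G\le m^*.
\end{equation}
Hence $G$ is proper, and it is closed and convex as a sum of such functions.

\noindent a) The conjugate $f^*$ is $1/((1-t)L)$-strongly convex and $m^*$ is convex. Thus $G$ is $(1/L)$-strongly convex, and $\tilde f=G^*\in\F_L$.

\noindent b) Conjugating~\eqref{eq:sandwich} gives $m\le\tilde f\le f$. For $x\in X$, we therefore have $\ell_f(\cdot;x)\le\tilde f\le f$, with equality throughout at $x$. So $\tilde f(x)=f(x)$ and $\nabla f(x)\in\partial\tilde f(x)=\{\nabla\tilde f(x)\}$.

\noindent c) For every $s$, the Fenchel--Young inequality gives
\[
\inner{s}{(1-t)a+tb}-G(s)=(1-t)[\inner sa-f^*(s)]+t[\inner sb-m^*(s)]\le(1-t)f(a)+t\,m(b).
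\]
Taking the supremum over $s$ completes the proof.\QEDA

\noindent\textbf{Proof of Theorem~\ref{thm:main}}: Run the method on $f$, let $X$ be its set of queries, and take $\tilde f$ from Lemma~\ref{lem:average}. By part (b) and induction on the queries, the run on $\tilde f$ is identical, with the same $y$ and $\varepsilon$. Moreover, $\tilde f(y)=f(y)$ because $y\in X$. Let $a$ minimize $f+h$, let $b$ minimize $m+h$, and set $u=(1-t)a+tb$. Validity on $\F_L$, parts (a) and (c), and the convexity of $h$ give
\[
\phi(y)-\varepsilon\le\tilde f(u)+h(u)\le(1-t)\phi_*+t\,[m(b)+h(b)].
\]
By~\eqref{eq:minimax}, $m(b)+h(b)=\phi(y)-\Gap$. Rearranging yields~\eqref{eq:main}.\QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:sharp}}: The method queries $-1$ and then $b$. If both answers agree with $\mu x^2/2$, it returns $b$. Otherwise, it runs projected gradient descent to accuracy $\varepsilon$.

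Suppose that $g\in\F_L$ gives the matching answers. Then $g^*(-\mu)=\mu/2$ and $g^*(\mu b)=\mu b^2/2$. Writing $0=\frac b{1+b}(-\mu)+\frac1{1+b}(\mu b)$ and using the strong convexity of $g^*$, we obtain
\[
-\inf g=g^*(0)\le\frac{\mu b}2-\frac{\mu^2b}{2L}=\frac{t\mu b}2.
\]
Hence $g(b)-\inf g\le\varepsilon$, and the method is valid. On $f=\mu x^2/2$, the two cuts have slopes of opposite sign and meet at $(b-1)/2$ with value $-\mu b/2$. Thus $\Gap=\mu b^2/2+\mu b/2$.\QEDA

\noindent\textbf{Proof of Corollary~\ref{cor:minimax}}: The first inequality is~\eqref{eq:minimax}. For the second, take any $\varepsilon>\Err_N(2L)$ and an $N$-query method that attains $\varepsilon$ on $\F_{2L}$, and apply Theorem~\ref{thm:main} with $t=1/2$. If $h$ is an indicator, rescaling $f$ shows that $\Err_N(2L)=2\Err_N(L)$.\QEDA

\section{Analysis of Predetermined Weights}\label{app:weights}
\noindent\textbf{Proof of Theorem~\ref{thm:weights}}: Call a setup in $\mathcal S$ together with an objective $f\in\F_{(1-t)L}$ an instance. For an instance $I$, let $E_I(\lambda)=\Gap(\lambda)-\varepsilon/t$. This function is convex on $\Delta^N$, and it is continuous because $\dom h$ is bounded.

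Fix instances $I_1,\dots,I_r$ and positive integers $c_1,\dots,c_r$, and let $I$ be the product containing $c_j$ copies of each $I_j$. Bregman divergences and squared norms both add over factors, so the objective of $I$ is $(1-t)L$-smooth. Separability gives $E_I=\sum_jc_jE_{I_j}$, and Theorem~\ref{thm:main} gives $\min_\lambda E_I(\lambda)\le0$. Normalizing and using the density of rational points, we obtain
\[
\min_{\lambda\in\Delta^N}\sum_{j=1}^r\pi_jE_{I_j}(\lambda)\le0\qquad\text{for all }\pi\in\Delta^r.
\]
By the minimax theorem, some $\lambda$ satisfies $E_{I_j}(\lambda)\le0$ for all $j$. The closed sets $\{\lambda:E_I(\lambda)\le0\}$ thus have the finite intersection property. Since $\Delta^N$ is compact, they have a common point.\QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:agg}}: Let $g_k=\nabla f(y_k)$, $B_k=(f+h^\alpha)(y_k)+(h^\alpha)^*(-s_k)$, and $G_k=B_k+f^*(s_k)$. We use two facts from~\cite{BL}. The proof of their Theorem 4.2 gives $G_k\le(1-\eta)^kG_0$. Summing parts (a)--(c) of their Lemma C.1 and using $L\eta^2=\alpha\eta(1-\eta)$ gives
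\[
B_{k+1}\le(1-\eta)B_k-\eta f^*(g_k)+\frac{\eta^2}{2\alpha}\|g_k-s_k\|_*^2.
\]
Since $\ell_f(\cdot;y_k)=\inner{g_k}{\cdot}-f^*(g_k)$, we have $C_k=B_k+c_k$, where $c_0=f^*(g_0)$ and $c_{k+1}=(1-\eta)c_k+\eta f^*(g_k)$. In particular, $C_0=G_0$. The Fenchel--Young inequality for $h^\alpha$ and the strong convexity of $f^*$ give
\[
G_k\ge f(y_k)+f^*(s_k)-\inner{s_k}{y_k}\ge\frac1{2L}\|g_k-s_k\|_*^2.
\]
Therefore
\[
C_{k+1}\le(1-\eta)C_k+\frac{L\eta^2}\alpha G_k=(1-\eta)(C_k+\eta G_k),
\]
and the bound follows by induction. The complexity follows from $(1+k\eta)(1-\eta)^k\le2e^{-k\eta/2}$.\QEDA

\section{Analysis of Vanishing Margins and Randomization}\label{app:nomargin}
Step 3 of Algorithm~\ref{alg:tilt} is the accelerated method of Auslender and Teboulle~\cite{AT} in the form given by Tseng~\cite{Tseng}. We include its standard estimate for completeness.

\begin{lemma}\label{lem:acc}
Let $u$ minimize $F$ over $Q$. Then $F(y_N)-F(u)\le2LD^2/N^2$, and all the points $v_k$, $y_k$, and $\tilde x_k$ lie within distance $\|v_0-u\|$ of $u$.
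\end{lemma}
\begin{proof}
We have $y_{k+1}-\tilde x_k=\theta_k(v_{k+1}-v_k)$. Smoothness, convexity, and the optimality of $v_{k+1}$ give
\begin{align*}
F(y_{k+1})&\le(1-\theta_k)F(y_k)+\theta_k\Bigl[\ell_F(v_{k+1};\tilde x_k)+\frac{L\theta_k}2\|v_{k+1}-v_k\|^2\Bigr]\\
&\le(1-\theta_k)F(y_k)+\theta_kF(u)+\frac{L\theta_k^2}2\bigl(\|v_k-u\|^2-\|v_{k+1}-u\|^2\bigr).
\end{align*}
Subtract $F(u)$, divide by $\theta_k^2$, and use $(1-\theta_k)/\theta_k^2=k(k+2)/4\le(k+1)^2/4$. Telescoping yields
\[
\frac{(k+1)^2}4[F(y_k)-F(u)]+\frac L2\|v_k-u\|^2\le\frac L2\|v_0-u\|^2\qquad(k\ge1).
\]
Both claims follow, since $y_k$ and $\tilde x_k$ are convex combinations of $v_0,\dots,v_k$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:nomargin}}: The number of queries is at most $(2K-1)+N+N+1\le4N$.

\noindent a) Let $x_*$ minimize $f$ over $Q$. Set $g_*=\nabla f(x_*)$, $e=f(y)-f(x_*)$, and $E=LD^2/N^2$. By Lemma~\ref{lem:acc},
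\begin{equation}\label{eq:tilt}
e\le2E+\sigma\inner{\bar g}{y-x_*}.
\end{equation}
Let $a_k=\nabla f(p_k)-g_*$ and $r_k=\inner{a_k}{p_k-x_*}-\|a_k\|^2/L$. Cocoercivity gives $r_k\ge0$. Since $x_*=P_Q(x_*-2g_*/L)$ and $P_Q$ is nonexpansive,
\[
\|p_{k+1}-x_*\|^2\le\|p_k-x_*\|^2-4r_k/L,\qquad\text{so}\qquad\sum_{k=0}^{2K-2}r_k\le\frac{LD^2}4.
\]
Let $b=\nabla f(y)-g_*$. Smoothness gives $e\ge\inner{g_*}{y-x_*}+\|b\|^2/(2L)$, and both terms are nonnegative. Cocoercivity between $p_k$ and $y$ gives
\[
\inner{a_k-b}{p_k-y}\ge\bigl(\|a_k\|^2-2\inner{a_k}{b}\bigr)/L.
\]
Rearranging and using $\|a_k\|\le LD$ and $\|b\|\le\sqrt{2Le}$, we obtain
\[
\inner{a_k}{y-x_*}\le r_k-\inner{b}{p_k-y}+\frac2L\inner{a_k}b\le r_k+3D\sqrt{2Le}.
\]
Averaging over even $k$ and adding $\inner{g_*}{y-x_*}\le e$ yields
\[
\inner{\bar g}{y-x_*}\le e+\frac{LD^2}{4K}+3D\sqrt{2Le}.
\]
We substitute this into~\eqref{eq:tilt} and use $\sigma=K/N^2\le1/N\le1/8$ to get
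\[
e\le\frac94E+\frac e8+3\sqrt{2Ee}\le\frac94E+\frac e8+\frac e2+9E.
\]
Hence $e\le30E$.

\noindent b) Let $\mu=(1-t)L$. Step 1 produces $p_k=(-(1-2t))^k$, so $|p_k|\ge1-4Kt\ge1/2$ for $k\le2K-2$. It follows that $\bar g\in[\mu/2,\mu]$, and the minimizer of $F$ is $u=\sigma\bar g/\mu\in[\sigma/2,\sigma]$. Step 2 produces $z_k=u+t^k(1-u)\ge u$, with
\[
z_N-u\le8^{-N}\le\frac1{4N^2}\le\frac\sigma4.
\]
By Lemma~\ref{lem:acc}, all later queries are at least $\sigma/4$. Thus every query $x$ lies in $[-1,-1/2]\cup[\sigma/4,1]$.

The cut at $x$ takes the value $-\mu(x/8+x^2/2)$ at the point $-1/8$. This is at most $-\mu/16$ for $x\le-1/2$, and at most $-\mu\sigma/32$ for $x\ge\sigma/4$. Since $f(y)\ge0$, equation~\eqref{eq:minimax} gives $\Gap\ge\mu\sigma/32$. Finally, $\mu\ge7L/8$ and $K\ge\min\{N,1/t\}/16$, and $7/4096>1/600$.\QEDA

\noindent\textbf{Proof of Proposition~\ref{prop:random}}: a) Fix $c<\phi_*-\varepsilon/t$, and let $X=\{x:\ell_f(z;x)+h(z)\le c\}$. The event $m(z)+h(z)\le c$ is the event that all queries lie in $X$. If $X$ is empty, this event is impossible. Otherwise, take $\tilde f$ from Lemma~\ref{lem:average} for this $X$, which does not depend on the random seed. Part (c) gives $\min(\tilde f+h)\le(1-t)\phi_*+tc$. On the event in question, the same seed produces the same run on $\tilde f$, and its error there is at least $t(\phi_*-c)>\varepsilon$. The event therefore has probability at most $\rho$. Now let $c\uparrow\phi_*-\varepsilon/t$.

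\noindent b) Let $r^2=\varepsilon/(2\mu)$, and query a uniformly random point $\xi$ on the sphere of radius $r$. If the gradient equals $\mu\xi$, return $\xi$. Otherwise, run projected gradient descent to accuracy $\varepsilon/2$. Fix an objective and a minimizer $x_*$ over the ball. In the first case, convexity bounds the error by $\mu\inner{\xi}{\xi-x_*}$. So in both cases the error is at most $\varepsilon/2+\mu|\inner\xi{x_*}|$, whose expectation is at most $\varepsilon/2+\mu r/\sqrt n\le\varepsilon$. On $f=\mu\|\cdot\|^2/2$, the method stops after one cut, and $\Gap=\mu r^2+\mu r\ge\sqrt{\mu\varepsilon/2}$.\QEDA

\section{Analysis of Relative Smoothness}\label{app:relative}
Write $x_{\max}=\max_ix_i$ and $\bar x=\frac1n\sum_ix_i$, and let $e_j$ be the $j$th unit vector.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:relative}(a)}: Let $Q_j=\{x\in Q:x_j=x_{\max}\}$ and $\ell_j=\ell_f(\cdot;e_j)$. For $q=\nabla\omega(e_j)\in\Delta^n$ and $x\in Q_j$, we have
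\[
\ell_\omega(x;e_j)=\inner qx-\tau\sum_iq_i\log q_i\ge q_jx_j\ge x_j-ne^{-1/\tau},\qquad\omega(x)\le x_j+\tau\log n.
\]
Since $0\le\D_f\le L\D_\omega$, it follows that
\begin{equation}\label{eq:flat}
0\le f-\ell_j\le L\beta\qquad\text{on }Q_j.
\end{equation}
Query $e_1$ and $p=\one-e_1$, and set
\[
c=f(p)-\ell_1(p)\ge0,\qquad\hat f(x)=\ell_1(x)+c\,(x_{\max}-x_1).
\]
We claim that $|f-\hat f|\le3L\beta$ on $Q$. A minimizer of $\hat f$ over $Q$ then has primal gap at most $6L\beta$.

On $Q_1$, the claim is~\eqref{eq:flat}. For $j\ge2$, consider the affine function $d=\ell_j-\ell_1$. By~\eqref{eq:flat}, we have $|d|\le L\beta$ on $Q_1\cap Q_j$. Also $d(p)\in[c-L\beta,c]$, because $p\in Q_j$. Given $x\in Q_j$, let $r=x_j-x_1\in[0,1]$. Both $x+re_1$ and $\one$ lie in $Q_1\cap Q_j$, and
\[
d(x)=d(x+re_1)+r\,[d(p)-d(\one)].
\]
Hence $d(x)-rc\in[-3L\beta,2L\beta]$. Adding~\eqref{eq:flat} proves the claim.\QEDA

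The lower bound uses the max-of-coordinates resisting oracle of~\cite{NY} with local smoothing, as in~\cite{GN}. A related construction is used for relatively smooth minimization in~\cite{DTAB}. Here the kernel is fixed in advance, and the objectives are easy to minimize.

Let $\gamma=\tau/(N+1)$. For $\xi\in[\gamma,\tau]^n$, define
\[
F_\xi(x)=\max_{p\in\Delta^n}\Bigl\{\inner p{x-\xi}-\frac\gamma2\|p\|_2^2\Bigr\}.
\]
Its gradient is the maximizer $p(x)$, which is the Euclidean projection of $(x-\xi)/\gamma$ onto $\Delta^n$. Thus $p_i(x)=(x_i-\xi_i-\theta)_+/\gamma$ for a scalar $\theta$. Since every $p_j(x)\le1$, we obtain
\begin{equation}\label{eq:support}
p_i(x)>0\quad\Longrightarrow\quad x_i-\xi_i>\max_j\{x_j-\xi_j\}-\gamma.
\end{equation}

\begin{lemma}\label{lem:dominate}
With $\Lambda=2eN(N+1)$, the function $\Lambda\omega-F_\xi$ is convex.
\end{lemma}
\begin{proof}
The map $p(\cdot)$ is Lipschitz and piecewise affine. For almost every $x$, its support $S$ is locally constant, and then
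\[
v^\top\nabla^2F_\xi(x)v=\frac1\gamma\min_{c\in\R}\sum_{i\in S}(v_i-c)^2,\qquad v^\top\nabla^2\omega(x)v=\frac1\tau\min_{c\in\R}\sum_{i=1}^nq_i(v_i-c)^2,
\]
where $q=\nabla\omega(x)$. For $i\in S$, the implication~\eqref{eq:support} gives $x_i>x_{\max}-\tau$, so $q_i\ge1/(en)$. Hence $\nabla^2F_\xi\preceq(en\tau/\gamma)\nabla^2\omega=\Lambda\nabla^2\omega$ almost everywhere. A function with a Lipschitz gradient and an almost everywhere positive semidefinite Hessian is convex.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:relative}(b)}: We take $f(x)=(L/\Lambda)(F_\xi(x)-\bar x)$, which lies in $\mathcal R_L$ by Lemma~\ref{lem:dominate}, and we choose $\xi$ during the run. At the $k$th query $x^k$, let $i_k$ maximize $x^k_i$ over the indices not yet chosen, and set $\xi_{i_k}=k\gamma$. When the method stops, give all remaining indices the value $\xi_i=(N+1)\gamma=\tau$.

An index $i$ that is still unchosen after step $k$ will have $\xi_i\ge(k+1)\gamma$. Hence $x^k_i-\xi_i\le x^k_{i_k}-\xi_{i_k}-\gamma$, and $p_i(x^k)=0$ by~\eqref{eq:support}. The answer at $x^k$ thus depends only on $\xi_{i_1},\dots,\xi_{i_k}$, so the construction is consistent.

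Let $z\in Q$ equal $0$ on the chosen indices and $1$ elsewhere. At most $N$ indices are chosen, so $\bar z\ge1/2$. For every query,
\[
\ell_{F_\xi}(z;x^k)=\inner{p(x^k)}{z-\xi}-\frac\gamma2\|p(x^k)\|_2^2\le0,
\]
and therefore $m(z)\le-L/(2\Lambda)$. On the other hand, taking $p=\one/n$ in the definition of $F_\xi$ gives $f\ge-2\tau L/\Lambda$ everywhere. By~\eqref{eq:minimax} and $\tau\le1/8$,
\[
\Gap\ge\frac L\Lambda\Bigl(\frac12-2\tau\Bigr)\ge\frac L{8eN(N+1)}\ge\frac L{44N^2},
\]
which completes the proof.\QEDA

\end{document}
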